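# Converging to a Shortest Path in Nearly as Few Moves as A\* Has Expansions, When Moves Can Be Undone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Furcy and Koenig (2000) designed FALCONS so that a searching agent concentrates, like A\*, on states with small f-values. We ask how close an agent that must walk to every state it expands can come to the efficiency of A\*. Let $N$ be the number of states that A\* may expand, ties included. We present a randomized method, ANCHORS, that converges to a shortest path after $O(N\log^4 N)$ moves in expectation. The bound holds in every finite undirected state space, and more generally whenever moves can be retracted, for arbitrary nonnegative real costs and admissible heuristics. Earlier near-linear bounds covered only trees, or unit costs without a heuristic, and LRTA\* and FALCONS can need $\Omega(N^2)$ moves. For consistent heuristics and an unknown number of goals, our bound is optimal up to the logarithmic factors and ties. A similar bound holds when the outcomes of actions must be learned by executing them. ANCHORS senses only the successors of its current state, but it keeps a map, and its planning time per move is polynomial rather than constant.

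---

**Main loop.** For phase $k=1,2,\ldots$, with the parameters of Section 3.2:

1. Erase all marks and ranks. Declare $s_{start}$ closed and all other non-goal states open. Every state receives an independent uniform *rank* in $[0,1]$ when it is closed.
2. Call EXPLORE$(s_{start},k)$. If it tries to make more than $B$ moves, abandon it, retract to $s_{start}$, and begin the next phase.
3. If it returns, follow the cheapest solution found, now and in all later trials.

**EXPLORE$(p,j)$**, with the agent in $p$:

1. $r:=0$.
2. If $j=k$ and $U\le F$, return. **[STOP]**
3. Among the walks of at most $H_j$ actions from $p$ to an open state, let $P$ be the one with the smallest f-value, with ties broken by D4. If there is none, return. **[SELECT]**
4. If $j=0$, follow $P$, close its last state, retract to $p$, and return. **[CLOSE]**
5. If $P$ has at most $H_{j-1}$ actions, let $q:=p$. Otherwise, let $q$ have the smallest rank among the $H_{j-1}$ states that immediately precede the last state of $P$. **[ANCHOR]**
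6. If the pair $(q,j-1)$ is marked, $r:=r+1$. Otherwise, mark it. **[COUNT]**
7. Follow $P$ to $q$, call EXPLORE$(q,j-1)$, and retract to $p$.
8. If $j<k$ and $r=2$, return. Otherwise, go to 2.

**Figure 1: ANCHORS**

---

## 1 Introduction

This report has two parts. The first describes the setting and the bounds known for it. The second proves that an agent that can undo its moves can converge to a shortest path with only polylogarithmic overhead over A\*.

The question comes from the contrast between two successor-selection rules. LRTA\* (Korf 1990) judges a successor from the current state. FALCONS (Furcy & Koenig 2000) judges it from the start state, as A\* does, and often converges faster in experiments. Its authors proved termination and convergence, and proposed the search for better selection rules.

Neither point of view suffices, even for an agent with a perfect memory. An agent that always heads for the unexpanded state that looks best from where it stands, like LRTA\* with maximal lookahead (Koenig 1998), can be drawn down an arbitrarily long corridor that A\* barely enters. An agent that always heads for the state that looks best from the start expands only the right states. On a line with the start in the middle, however, it alternates between the two ends and makes $\Theta(N^2)$ moves.

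ANCHORS (Figure 1) uses logarithmically many points of view between these extremes. A search of level $j$ computes f-values from a state called its *anchor* and selects walks of limited length, where the limit doubles with each level. It hands each selected walk to a search one level down, anchored near the end of that walk.

The lower search is speculative, since it may expand states that A\* never would. Two facts keep the waste small:

- If a higher search later selects a walk through the same anchor, then the states credited to the earlier lower search are at least as good as that walk. Thus only one batch of states per anchor and level is ever in doubt.
- Anchors are chosen by random ranks. Searches with different origins therefore share anchors where their walks overlap, and there are few anchors in total.

The result concerns the number of moves, which is the main performance measure of Furcy and Koenig. Our constants are large, and we report no experiments. We leave open whether the bound can be attained deterministically, or with the constant planning time per move of FALCONS.

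## 2 Setup

### 2.1 Domains and Earlier Bounds

For **unit costs without a heuristic**, the task is known as treasure hunt. Awerbuch *et al.* (1999) conjectured that it cannot be solved at a cost nearly linear in the number $e(d)$ of edges within the goal distance $d$. Bouchard *et al.* (2021) refuted the conjecture with an $O(e(d)\log d)$ algorithm. In that setting the order of expansion is determined by the number of moves from the start, which is no longer so with costs or heuristics.

For **trees**, the corresponding task is explorable heap selection. Karp, Saks, and Wigderson (1986) find the $N$ best nodes of a binary tree with $N\exp(O(\sqrt{\log N}))$ moves. Borst *et al.* (2023) reduce this to $O(N\log^3N)$ expected moves. Both use little memory, and both rely on the disjointness of subtrees.

For **general state spaces**, Felner *et al.* (2004) posed the problem of executing A\* physically and experimentally studied rules that weigh f-values against the distance from the agent. Methods that converge through the value updates of LRTA\* face a quadratic barrier (Sturtevant, Bulitko, & Björnsson 2010). For example, in a unit-cost corridor of $N$ non-goal states with zero initial values, LRTA\* and FALCONS must raise the h-values by $N(N+1)/2$ in total, and one update adds at most two. EDA\* (Sharon, Felner, & Sturtevant 2014) avoids these updates, but its guarantee depends on how the state space grows. The near-linear bounds of Helmert *et al.* (2019) for graph search count expansions rather than moves. For general state spaces, we know of no published bound in terms of $N$ below the $O(N^2)$ obtained by walking in best-first order.

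We use several known ideas. Recursive searches with limited budgets appear in the work of Karp *et al.* and Borst *et al.*, and selection in hierarchical batches in that of Frederickson (1993). Hitting long paths with random vertices is a technique of Ullman and Yannakakis (1991). The lower bound in Theorem 3 is the argument of Dechter and Pearl (1985), applied to a moving agent.

### 2.2 Trials and Runs

The agent initially knows nothing about the state space. In a state, it observes the identities of the successors, the costs of reaching them, their h-values, and which of them are goals.

A *move* either executes an action or *retracts* the most recent action that has not yet been retracted. In an undirected state space, a retraction is simply the reverse action. All of the test domains of Furcy and Koenig are undirected.

A *trial* ends when the agent enters a goal, and the next trial begins in the start state. The agent has *converged* once all remaining trials follow the same path. A *run* consists of all trials up to and including the first of these. We count all moves of a run. ANCHORS does all of its exploration in the first trial.

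## 3 Theoretical Results

### 3.1 Definitions

$S$ is the set of states and $s_{start}$ is the start state. There may be several goals. The successors of each state are listed in a fixed order, and $c(s,s')$ is the cost of the action from $s$ to $s'$. We write $sd(s)$ for the distance from the start to $s$, $gd(s)$ for the distance from $s$ to a nearest goal, and $C^*:=gd(s_{start})$. The heuristic values $h(s)$ are finite and are never modified.

**D1** The h-values are *admissible* iff $0\le h(s)\le gd(s)$ for all $s$. They are *consistent* iff, in addition, $h(s)\le c(s,s')+h(s')$ for every action.

**D2** A *walk* $P=(s_0,\ldots,s_m)$, with $m\ge0$, is a sequence of non-goal states in which each state after the first is a successor of the one before. It has $m$ actions and cost $c(P)$. If $Q$ starts where $P$ ends, $PQ$ is their concatenation. A *solution* is a walk from $s_{start}$ followed by an action into a goal.

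**D3** The *f-value* of a walk is
$$f(P):=\max_{0\le i\le m}\big(c(s_0,\ldots,s_i)+h(s_i)\big).$$

**D4** Walks from the same state are ordered by f-value, then by number of actions, then lexicographically according to the successor lists. We write $\prec$ for this order.

**D5** A state is *relevant* iff some walk $P$ from $s_{start}$ to it has $f(P)\le C^*$. The number of relevant states is $N$.

$N$ is the standard measure of the states that A\* may expand (Martelli 1977; Helmert *et al.* 2019). For consistent h-values and positive costs, it is the number of non-goal states with $sd(s)+h(s)\le C^*$.

### 3.2 Notation

**Parameters.** Phase $k$ uses
$$T:=2^{k+2},\qquad \lambda:=2k(k+2)+3,\qquad H:=32k\lambda,\qquad B:=8kHT,$$
together with $H_j:=2^jH$ for $0\le j<k$ and $H_k:=\infty$. In asymptotic bounds, $\log x$ stands for $\log_2(x+2)$.

**The stopping test.** $U$ is the smallest cost of a solution whose non-goal states are all closed. The "cheapest solution found" in Figure 1 is such a solution without repeated states. $F$ is the smallest f-value of a walk from $s_{start}$ to an open state. The minimum of an empty set is $\infty$. Within a phase, a closed state never becomes open again.

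**Calls.** The call EXPLORE$(p,j)$ has *anchor* $p$ and *level* $j$. The call of level $k$ is the *top call*. Any other call counts as made when its caller executes COUNT, and it is charged for the moves to its anchor and back. $A_j$ is the set of anchors of the level-$j$ calls made so far in the phase, and
$$Y:=\sum_{j=0}^{k-1}2^j|A_j|.$$

**Batches.** For the analysis, every call has a set of states called its *batch*, which is initially empty. A call of level 0 puts the state that it closes into its batch. When a call of level $j\ge1$ finds $(q,j-1)$ marked in COUNT, it *collects* the batch of the previous call EXPLORE$(q,j-1)$, that is, it adds those states to its own batch. That previous call has already returned, because only one call per level is active at a time.

Each batch is therefore collected at most once. Below the top level, the uncollected batches are exactly those of the latest call for each pair $(q,j)$.

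### 3.3 Assumptions

Unless stated otherwise, all results use the following assumptions.

**A1** $S$ is finite, $s_{start}$ is not a goal, and some goal is reachable from it.

**A2** Action costs are nonnegative real numbers.

**A3** The h-values are admissible.

**A4** Moves can be retracted.

**A5** The state space, successor lists, costs, and h-values are fixed before the agent draws its random numbers.

We do not assume safe explorability or a bound on the number of successors. The agent knows neither $N$ nor $C^*$.

### 3.4 Proofs

We begin with properties of the selection rule and the stopping test (Lemmata 1 and 2). We then bound the work of a phase in terms of its anchors (Lemmata 3 to 5) and show that there are probably few anchors (Lemma 6). This yields convergence (Theorem 1) and the main bound (Theorem 2). Theorems 3 and 4 are lower bounds, and Theorem 5 treats actions with unknown outcomes.

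**Lemma 1**

1. *If $Q$ has at least one action, then $P\prec PQ$.*
2. *If $Q'$ and $Q$ both start where $P$ ends and $f(Q')\le f(Q)$, then $f(PQ')\le f(PQ)$.*
3. *The walk chosen by SELECT repeats no state, and all of its states except the last are closed. It is the first under $\prec$ among all walks of at most $H_j$ actions with the same endpoints.*
4. *This walk, $U$, and $F$ can be computed from the observations made in closed states, with polynomially many additions and comparisons.*

**Proof:** By D3,
$$f(PQ)=\max\big(f(P),\;c(P)+f(Q)\big),$$
which gives parts 1 and 2.

3\. By A2, deleting a cycle from a walk does not increase its f-value, and it removes actions. So if SELECT has any candidate, it has a first one, and this walk repeats no state. If a state before its last were open, a proper prefix would be an earlier candidate by part 1. The final claim holds because all walks that it mentions are candidates.

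4\. Let $\varphi_t(s)$ be the smallest f-value of a walk of at most $t$ actions from $s$ to an open state. For open $s$, $\varphi_t(s)=h(s)$. For closed $s$, $\varphi_0(s)=\infty$ and
$$\varphi_t(s)=\max\Big(h(s),\ \min_{s'}\big(c(s,s')+\varphi_{t-1}(s')\big)\Big),$$
where $s'$ ranges over the non-goal successors of $s$. This is the update rule of LRTA\* with a limited horizon. By part 3, $t$ need not exceed the number of closed states.

The table gives $F$, as well as the f-value $\theta$ and the number $m$ of actions of the walk to be selected. To construct the walk, take as its $i$-th action the first one whose resulting state $s'$ satisfies $a+\varphi_{m-i}(s')\le\theta$, where $a$ is the cost accumulated up to $s'$. Finally, $U$ is a shortest-path distance in the observed graph. ■

**Lemma 2**
*At all times, $\min(U,F)\le C^*\le U$. Hence $U=C^*$ whenever STOP succeeds. Whenever it fails, the top call selects a walk with f-value at most $C^*$.*

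**Proof:** Clearly $C^*\le U$. Consider a solution of cost $C^*$. If all of its non-goal states are closed, then $U=C^*$. Otherwise one of its prefixes ends in an open state. By A3 this prefix has f-value at most $C^*$, so $F\le C^*$. If STOP fails, then $F<U$, so $F\le C^*$, and the top call selects a walk with f-value $F$. ■

**Lemma 3**
*Let $j<k$.*

1. *When a call of level $j$ is made, a walk of at most $H_j$ actions leads from its anchor to an open state. At least one state is closed before the call returns.*
2. *The batches of level $j$ are pairwise disjoint and contain at most $2^j$ states each. A collected batch contains exactly $2^j$ states.*

**Proof:**

1\. By ANCHOR, the part of the caller's walk that starts in $q$ is such a walk. Thus the first SELECT of the call succeeds. By induction on $j$, it leads to an execution of CLOSE.

2\. We use induction on $j$. Every completed call of level 0 closes exactly one state, and no state is closed twice.

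A call of level $j\ge1$ collects at most two batches of level $j-1$, and no batch is collected twice. This gives disjointness and the upper bound. Now suppose that its own batch is collected. Then a later call has the same anchor and level. By part 1, an open state lies within $H_j$ actions of the anchor at that later time. This state was open throughout the earlier call, so SELECT never failed in it. The earlier call therefore returned with $r=2$, having collected two batches of $2^{j-1}$ states each. ■

The next lemma shows that speculation remains useful when it is collected by a search with a different anchor from the one that requested it.

**Lemma 4**
*If $y$ is in the batch of a call with anchor $p$, then some walk from $p$ to $y$ has an f-value no larger than that of some walk selected by this call. In particular, every state in the batch of the top call is relevant.*

**Proof:** We use induction on the level $j$. For $j=0$, the selected walk ends in $y$.

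Let $j\ge1$. The call obtained $y$ from an earlier call EXPLORE$(q,j-1)$, just after selecting a walk $P=P_1Q$. Here $Q$ starts in $q$, has at most $H_{j-1}$ actions, and ends in a state that was open at that time.

By the induction hypothesis, there is a walk $Q_y$ from $q$ to $y$ with $f(Q_y)\le f(Q')$, where $Q'$ was selected by the earlier call. The last state of $Q$ was also open when $Q'$ was selected. So $Q$ was a candidate then, and
$$f(Q_y)\le f(Q')\le f(Q).$$
Lemma 1(2) gives $f(P_1Q_y)\le f(P)$, as required. The claim about the top call follows from Lemma 2. ■

**Lemma 5**
*At any time during a phase:*

1. *At most $N+Y$ states are closed.*
2. *If fewer than $T$ states are closed, then the phase has made at most $(4k+2)HT+4HY$ moves.*

**Proof:**

1\. Every closed state other than $s_{start}$ is in a batch of level 0. Following the collections upwards, we find it either in the batch of the top call or in an uncollected batch of some level $j<k$. The start state and the states of the top batch are relevant by Lemma 4. There are $|A_j|$ uncollected batches of level $j$, each with at most $2^j$ states.

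2\. By Lemma 3(2), at most $T/2^j$ batches of level $j$ have been collected. So at most $T/2^j+|A_j|$ calls of level $j$ have been made.

The walk to the anchor of such a call has at most $2^{j+1}H$ actions. For $j<k-1$, this is the limit in the caller's SELECT. For $j=k-1$, Lemma 1(3) bounds the number of actions by $T\le2^kH$. With the retractions, these walks take at most
$$\sum_{j=0}^{k-1}\Big(\frac{T}{2^j}+|A_j|\Big)\,2^{j+2}H=4kHT+4HY$$
moves. All other moves occur in CLOSE, which has been started at most $T$ times and takes at most $2H$ moves each time. ■

It remains to bound $Y$. The selected walks depend on the ranks, so we cannot treat them as fixed. Instead, we place them in a family that does not depend on the ranks and whose size is bounded independently of $|S|$.

**Lemma 6**
*If $2^k\ge N$, then phase $k$ is abandoned with probability at most $1/4$, whatever happened in earlier phases.*

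**Proof:** We let the phase run without its limit on moves and show that, with probability at least $3/4$, it never exceeds $B$ moves. We may imagine that the ranks of all states are drawn in advance and that each is revealed when its state is closed.

*Step (i): A fixed family of walks.* Let $p$ be a non-goal state and $1\le j\le k$. For every state that can be reached from $p$ by a walk of at most $H_j$ actions, take the first such walk under $\prec$. Sort these walks by $\prec$, keep the first $T$, and discard those with more than $T$ states. Call the result $\mathcal W(p,j)$.

Put $X_k:=\{s_{start}\}$, and let $X_{j-1}$ be the set of all states on the walks in $\mathcal W(p,j)$ for $p\in X_j$. Then $|X_j|\le T^{2(k-j)}$. Let $\mathcal F$ be the set of pairs $(P,j)$ with $1\le j\le k$ and $P\in\mathcal W(p,j)$ for some $p\in X_j$. By A5, $\mathcal F$ does not depend on the ranks, and
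$$|\mathcal F|\le kT^{2k-1}\le T^{2k}=2^{\lambda-3}.\tag{1}$$

Suppose that a call of level $j\ge1$ with anchor $p\in X_j$ selects $P$ while fewer than $T$ states are closed. By Lemma 1(3), $P$ is on the sorted list for $(p,j)$ and has at most $T$ states. The walks before it on that list end in distinct states. These states are all closed, since otherwise $P$ would not have been selected. Hence $P\in\mathcal W(p,j)$, and the next anchor lies in $X_{j-1}$. By induction from the top call, every selection at a level $j\ge1$ belongs to $\mathcal F$ as long as fewer than $T$ states are closed.

*Step (ii): Two likely events.* If $(P,j)\in\mathcal F$ and $P$ has more than $H_{j-1}$ actions, its *window* consists of the $H_{j-1}$ states that ANCHOR compares. They are distinct, because deleting a cycle would give an earlier walk with the same endpoints. The probability that all of their ranks exceed $\lambda/H_{j-1}$ is at most $e^{-\lambda}$. Let $E_1$ be the event that this happens for no window. By Equation 1, $E_1$ fails with probability at most $1/8$.

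Let $\rho_1,\ldots,\rho_T$ be the ranks of the first $T$ states to be closed, padded with independent uniform numbers if there are fewer. Each state is chosen for closing before its rank is revealed, so each $\rho_i$ is uniform. Therefore
$$Z:=\sum_{j=0}^{k-1}2^j\,\big|\{i:\rho_i\le\lambda/H_j\}\big|$$
has expectation $kT\lambda/H=T/32$. Let $E_2$ be the event $Z\le T/4$. By Markov's inequality, it fails with probability at most $1/8$.

*Step (iii): Both events hold.* Consider any time up to and including the moment, if there is one, at which the $T$-th state is closed. Step (i) applies to all selections made so far. By ANCHOR and $E_1$, every member of $A_{j-1}$ either belongs to $A_j$ or has rank at most $\lambda/H_{j-1}$.

Since $A_k=\{s_{start}\}$, downward induction shows for each $j<k$ that every member of $A_j$ other than $s_{start}$ has rank at most $\lambda/H_j$. All anchors are closed states. Hence
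$$Y\le(2^k-1)+Z<T/2.\tag{2}$$

By Lemma 5(1), fewer than $N+T/2\le3T/4$ states are closed. The $T$-th state is therefore never closed, and Equation 2 holds throughout the phase. By Lemma 5(2), the number of moves never exceeds $(4k+4)HT\le B$. ■

**Theorem 1 (Convergence to a shortest path)**
*Under A1–4, for every outcome of the random choices, the first trial of ANCHORS terminates, and all later trials follow the same solution of cost $C^*$.*

**Proof:** By Lemma 3(1), a phase makes at most $|S|$ calls per level. By Lemma 1(3), each selected walk has fewer than $|S|$ actions. A phase without a limit on moves would therefore end after at most $2(k+1)|S|^2$ moves. This is less than $B$ for large $k$, so some phase is not abandoned. By Lemma 2, its top call can return only through STOP, and then $U=C^*$. ■

**Theorem 2 (Moves to convergence)**
*Under A1–5, a run of ANCHORS makes $O(N\log^4N)$ moves in expectation.*

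**Proof:** Write $B_k$ for the value of $B$ in phase $k$, so that
$$B_k=256\,k^2\lambda\,2^{k+2}=O(2^kk^4).$$
An abandoned phase takes at most $2B_k$ moves, including the return to the start. The last phase closes at most $B_k+1$ states, so its solution has at most $B_k+1$ actions. This solution is executed twice during the run. Thus phase $k$ accounts for at most $3B_k+2$ moves in either case.

Let $k^*:=\max(1,\lceil\log_2N\rceil)$. By Lemma 6, phase $k^*+i$ is reached with probability at most $4^{-i}$. The expected number of moves is at most
$$\sum_{k<k^*}(3B_k+2)+\sum_{i\ge0}4^{-i}(3B_{k^*+i}+2)=O\big(2^{k^*}(k^*)^4\big).\qquad ■$$

**Corollary 1**
*Under A1–5, if the agent is given a bound $n\ge|S|$ and uses $\lambda:=\lceil\ln(8kn^2)\rceil$, then a run makes $O(N\log^2N\log n)$ moves in expectation.*

**Proof:** A member of $\mathcal F$ is determined by its level and its two endpoints. So $|\mathcal F|\le kn^2$ can replace Equation 1. The rest of the argument is unchanged, with $B_k=O(2^kk^2\log(kn))$. ■

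In unit-cost domains, many states can have an f-value of exactly $C^*$, and A\* avoids some of them by breaking ties depth-first. ANCHORS can do the same.

**Corollary 2**
*Assume A1–5, positive costs, and consistent h-values. Let SELECT use the order $\prec'$ that compares f-values and then breaks ties lexicographically, with prefixes first. Extend this order to solutions, and let $P^*$ be the first solution. Then Theorem 2 holds with $N$ replaced by the number of states reached from $s_{start}$ by a walk that precedes $P^*$.*

**Proof:** Consistency gives $f(P)=c(P)+h(s_m)$ and $f(PQ)=c(P)+f(Q)$. Hence $Q'\preceq'Q$ implies $PQ'\preceq'PQ$. Prefixes precede their extensions, and deleting a cycle strictly lowers the f-value. Lemmata 1 and 4 therefore hold with comparisons under $\prec'$. In the construction for Lemma 1(4), let $m$ be the smaller of $H_j$ and the number of closed states, and stop at the first open state.

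Every walk selected by the top call precedes $P^*$. Indeed, either a prefix of $P^*$ is a candidate, or $U=C^*$ and the failure of STOP gives $F<C^*$. Thus every state in the top batch is reached by a walk that precedes $P^*$. The remaining proofs are unchanged. ■

We turn to lower bounds. Call a method *sound* for a class of state spaces if it learns about the state space only through the observations of Section 2.2 and, on every member of the class, converges to a shortest path with probability one. It may use unlimited memory and computation.

**Theorem 3 (Necessary moves)**
*Consider the finite undirected state spaces with positive costs, consistent h-values, and any number of goals. On every such space that satisfies A1, a method that is sound for this class visits, with probability one, every state with $sd(s)+h(s)<C^*$ during its run.*

**Proof:** Suppose that, with positive probability, such a state $s$ is not visited during the run. Later trials repeat the last trial of the run, so on this event $s$ is never visited.

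Attach a new goal to $s$ by an edge of cost $h(s)+\delta$, where $0<\delta<C^*-sd(s)-h(s)$. The h-values remain consistent, and the optimal cost drops below $C^*$. The change can be observed only in $s$. With positive probability, the method therefore behaves as before and converges to a path of cost $C^*$. This contradicts soundness. ■

Thus, on every instance of this class in which a constant fraction of the relevant states have $sd(s)+h(s)<C^*$, ANCHORS is within a factor of $O(\log^4N)$ of every sound method, even one tailored to that instance.

**Theorem 4 (Retraction is needed)**
*For every $m$, there is a safely explorable directed state space with unit costs, zero h-values, and $N=2m+1$ with the following property. Every method that cannot retract moves and is sound for such spaces, with any number of goals, makes at least $m^2$ moves on it with probability one.*

**Proof:** Take a directed path of $m$ states that begins in $s_{start}$. Its last state has successors $x_1,\ldots,x_m$. Each $x_i$ has the single successor $y$, and $y$ leads to the goal. Then $C^*=m+2$.

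A new goal attached to any $x_i$ would give a solution of cost $m+1$. As in Theorem 3, all of the $x_i$ must therefore be visited. A trial visits only one of them and takes $m+2$ moves. ■

Finally, we consider deterministic reinforcement learning, where successors are not visible in advance. In a state, the agent now observes only the identity of the state, whether it is a goal, and two numbers for each action $a$:

- a positive integer *price* $w(a)$, which it pays for executing or retracting $a$, and
- an estimate $e(a)$ with $0\le e(a)\le c(a)+gd(s')$, where $s'$ is the result of $a$.

It learns $s'$ and $c(a)$ by executing $a$. It may also retract an action that led into a goal, so a trial ends only when the agent chooses to stay in one.

Call an action *relevant* if it is the last of a sequence $a_1,\ldots,a_m$ that starts in $s_{start}$, is executed in non-goal states, and satisfies $c(a_1)+\dots+c(a_{i-1})+e(a_i)\le C^*$ for all $i$. Let $L$ be the total price of the relevant actions.

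**Theorem 5 (Unknown outcomes)**
*In this model, under A1, A2, A4, and A5, an agent can converge to a shortest path at an expected total price of $O(L\log^4L)$.*

**Proof:** Replace every action $a$ from $s$ to $s'$ by a directed chain
$$s\to x_{a,1}\to\dots\to x_{a,w(a)}\to s'.$$
The last arc costs $c(a)$ and the others cost zero. Put $h(x_{a,i}):=e(a)$, and give the original states the h-value zero. These values are admissible, and $C^*$ is unchanged.

A chain state is relevant exactly if its action is relevant. A relevant original state other than $s_{start}$ is the result of a relevant action. So the new space has at most $2L+1$ relevant states.

The real agent simulates ANCHORS on the new space. After the simulated agent enters the chain of $a$, the real agent waits until it first reaches $x_{a,w(a)}$, and then executes $a$. This supplies the observations that the simulated agent needs there. If $a$ was executed, the real agent retracts it when the simulated agent retracts the move by which it entered the chain. Whenever the simulated agent is in an original state, the real agent is in the same state.

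Each execution of $a$ can be charged to the $w(a)$ simulated moves that first advanced along the chain after that entry, and it is retracted at most once. The total price is thus at most twice the number of simulated moves, and Theorem 2 applies. ■

With unit prices, Theorem 5 bounds the number of moves. With known positive integer costs and $w=c$, it bounds the travel cost. If also $e=c$, then $L$ is the total cost of the actions that can be completed within distance $C^*$ of the start. This gives a randomized near-linear solution to treasure hunt in graphs with positive integer edge lengths.
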